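# A Short Proof of the Coupling Threshold for Cautious Momentum

Claude

*Autonomous unpublished manuscript*

## Abstract

Cautious momentum moves a coordinate only when its momentum and gradient agree in sign. A recent paper (Anonymous, 2026) analyzes this rule on time-varying quadratics with diagonal curvature ratio $\kappa$ and relative coupling $\rho$. It proves accelerated convergence for $\rho\sqrt\kappa\le 373/2000$ and, for large $\kappa$, constructs a divergent example for $\rho\sqrt\kappa\ge 2/5$. We give a short, self-contained proof of both statements, with the slightly stronger constants $3/16$ and $3/8$. Convergence follows from one inequality for a maximum of three quadratic forms and the observation that a coordinate with a large error must move. Divergence follows from a table of small integers. Every calculation can be checked by hand.

## 1 Introduction

The heavy-ball method steps along a discounted sum of past gradients (Polyak, 1964). Its cautious variant skips the step in each coordinate where this sum disagrees with the current gradient (Liang et al., 2026). For a diagonal Hessian, the test prevents a coordinate from stepping away from the minimizer. Off-diagonal entries can mislead the test, and Anonymous (2026) shows that the tolerable relative size of these entries is $\Theta(\kappa^{-1/2})$.

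The proof of that theorem is long. Its convergence half uses three one-step lemmas, each with its own case analysis. It then divides scalar trajectories into momentum phases and bounds the time spent in three spatial regions. Its divergence half locates an eigenvector of a product of fourteen matrices by bisection and encloses the resulting orbit in numerical intervals.

**Main question.** *Can the same theorem, with no loss in its constants, be proved without tracking phases or computing an eigenvector?*

### 1.1 Our Contributions

Theorem 2.1 gives a positive answer. Its proof uses no outside results.

1. **A single one-step inequality.** Our Lyapunov function is convex in the momentum. Convexity handles damping and all rejected updates, and accepted updates need only two cases (Lemma 4.1).
2. **A rate without phase analysis.** A one-paragraph argument bounds a coordinate's error by its momentum, its later movement, and its perturbations (Lemma 4.3). This replaces Appendix A.2 of Anonymous (2026).
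3. **An integer cycle.** We prescribe a growing cycle that begins and ends at zero momentum, so no eigenvector is needed (Lemma 5.1). One explicit procedure initializes all coordinates.

As by-products, the ratio between the two coupling constants falls from about $2.14$ to $2$, and the constant in the rate falls from about $1.1\times10^{11}$ to $48000$.

### 1.2 Related Work

**Cautious updates.** The gate is due to Liang et al. (2026). Chang & Yuan (2025) give a stochastic example on which its Adam version fails to converge. The theorem proved here is due to Anonymous (2026), whose proof is the only earlier one we know.

**Ideas retained from the original proof.** For convergence, we keep that paper's scaling, its treatment of coupling as a scalar perturbation, and its plan of contracting a piecewise quadratic function over blocks of iterations. The form $x^2-xy$ is also a piece of its Lyapunov function. For divergence, we keep its architecture: outward steps with gradient $r^3y$, fourteen staggered and weighted copies of a cycle, rank-one coupling, and initialization through rejected updates. The new parts are the Lyapunov function and its verification, the contraction argument, and the cycle.

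**Dissipation and observability.** Adding storage functions across interconnected systems goes back to Willems (1972), and Lessard et al. (2016) apply related tools to optimization. Maxima of quadratic forms are standard Lyapunov functions for switched systems (Goebel et al., 2006; Della Rossa et al., 2020). Obtaining exponential decay by bounding the state in terms of later dissipation is the classical observability argument; see Anderson & Moore (1981) for time-varying linear systems. Lemma 4.3 is an estimate of this kind.

## 2 Coordinate coupling and main results

### 2.1 Problem setting and algorithm

Let $0<\mu\le L$, $\kappa=L/\mu$, and $0\le\rho<1$. The gradient at iteration $t$ is $g_t=H_t(x_t-x^\star)$, where $H_t$ is symmetric with diagonal part $D_t$ and off-diagonal part $F_t$. The sequence $(H_t)$ is *admissible* if, for every $t$,

$$\mu I\preceq D_t\preceq LI,\qquad \|D_t^{-1/2}F_tD_t^{-1/2}\|_{\rm op}\le\rho. \tag{2.1}$$

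Such matrices are positive definite. They may depend on the trajectory. The method is

$$v_{t+1}=\beta v_t+g_t,\qquad x_{t+1,i}=x_{t,i}-\eta v_{t+1,i}\mathbf 1\{v_{t+1,i}g_{t,i}>0\},\qquad v_0=0, \tag{2.2}$$

with

$$\eta=\frac1{16L},\qquad \beta=1-\frac1{4\sqrt\kappa}. \tag{2.3}$$

### 2.2 Main result

**Theorem 2.1** (Acceleration and divergence)**.** *Assume (2.1)–(2.3).*

(i) **Uniform accelerated convergence.** *Let $\kappa\ge1$ and $\rho\le 3/(16\sqrt\kappa)$. In every finite dimension, for every admissible sequence, every $x_0$, and every integer $t\ge0$,*

$$\|x_t-x^\star\|_2\le 2\exp\left[-\frac{t}{48000\sqrt\kappa\log(8\sqrt\kappa)}\right]\|x_0-x^\star\|_2. \tag{2.4}$$

(ii) **Divergence under stronger coupling.** *There is a universal $\kappa_0<\infty$ with the following property. If $\kappa\ge\kappa_0$ and $3/(8\sqrt\kappa)\le\rho<1$, then there are a nonzero $x_0\in\mathbb R^{14}$, a number $\gamma>1$, and an admissible sequence with $x^\star=0$ such that*

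$$\|x_{200+t}\|_2=\gamma^{t/14}\|x_{200}\|_2>0\qquad(t\ge0).$$

*The sequence is fixed in advance and is $14$-periodic from iteration $200$ on.*

### 2.3 Consequences of the main result

Since $373/2000<3/16$ and $3/8<2/5$, this theorem contains Theorem 2.1 of Anonymous (2026). Under the hypothesis of part (i), relative error $\varepsilon\le1/2$ is reached within $O(\sqrt\kappa\log(2+\kappa)\log(1/\varepsilon))$ gradient evaluations, rejected updates included. For large $\kappa$, the two parts locate the coupling threshold within a factor of two.

## 3 How coupling affects the dynamics

### 3.1 Reduction to perturbed scalar updates

Translate $x^\star$ to zero and put

$$r=1-\beta=\frac1{4\sqrt\kappa}\le\frac14,\qquad y_t=\eta v_t,\qquad h_t=\eta g_t,\qquad A_t=\eta D_t,\qquad J_t=\eta F_t.$$

Admissibility now says that the diagonal entries of $A_t$ lie in $[r^2,1/16]$ and that $\|A_t^{-1/2}J_tA_t^{-1/2}\|_{\rm op}\le\rho$. The coupling conditions in Theorem 2.1 become $\rho\le\frac34r$ and $\rho\ge\frac32r$.

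Each coordinate obeys

$$p=\beta y+h,\qquad s=p\,\mathbf 1\{ph>0\},\qquad (x^+,y^+)=(x-s,\,p). \tag{3.1}$$

The update is *accepted* if $ph>0$ and *rejected* otherwise. With $e_t=A_t^{-1}J_tx_t$, each gradient coordinate has the form

$$h=az,\qquad z=x+e,\qquad r^2\le a\le\tfrac1{16}. \tag{3.2}$$

Thus $z$ is the error as it appears to the gate, and the displacement $s$ always satisfies $zs\ge0$. Relations (3.1)–(3.2) are *homogeneous*: they persist when $x,y,e,z,h,p,s$ are multiplied by a common nonzero real number.

### 3.2 Proof ideas

We show that a scalar Lyapunov function changes by at most $-xh+\frac43e^2$ in one step. Under weak coupling, the sum of these terms over coordinates is nonpositive. The function also loses a fixed multiple of $zs$ whenever a coordinate moves. A coordinate whose error dominates its momentum and perturbations must move appreciably within $O(r^{-1}\log(1/r))$ steps, which gives the rate.

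For divergence, a coordinate accelerates for six steps, coasts outward for four, and stands still for four while its momentum returns to zero. Only the coasting steps need coupling. Coordinates at other stages of the cycle supply it.

## 4 Proof of accelerated convergence

### 4.1 A Lyapunov function convex in the momentum

Define

$$U(x,y)=\max\Big\{x^2,\;\;x^2-xy,\;\;\tfrac23x^2+xy+6y^2\Big\}. \tag{4.1}$$

This function is convex in $y$, with $U(-x,-y)=U(x,y)$ and $U(x,y)\ge U(x,0)=x^2$. Its third form equals $\frac23(x+\frac34y)^2+\frac{45}8y^2$, so $U(x,y)\ge5y^2$.

**Lemma 4.1** (One-step inequality)**.** *For all real $x,y,e$, the update (3.1)–(3.2) satisfies*

$$U(x^+,y^+)\le U(x,\beta y)-xh+\tfrac43e^2-\tfrac1{48}zs. \tag{4.2}$$

*Proof.* Write $w=\beta y=p-h$. If the update is rejected, then $ph\le0$, so $p=(1-\lambda)w$ and $h=-\lambda w$ for some $\lambda\in[0,1]$. Convexity and the second form in (4.1) give

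$$U(x,p)\le U(x,w)-\lambda\big(U(x,w)-x^2\big)\le U(x,w)+\lambda xw=U(x,w)-xh.$$

This implies (4.2), because $s=0$.

If the update is accepted, we may assume by symmetry that $p,h>0$. Then $s=p$ and $0<h\le z/16$. At the new state $(x-p,p)$, the three forms equal

$$U_1=(x-p)^2,\qquad U_2=(x-p)(x-2p),\qquad U_3=\tfrac13(2x^2-xp+17p^2).$$

Let $B$ be the right side of (4.2). We show that $B\ge U_1,U_2,U_3$.

*Case 1: $x\ge\frac92p$.* Here $U_2\le U_1$. The second form gives

$$U(x,w)-xh\ge x^2-xp=U_1+p(x-p).$$

Since $pz\le px+p^2+e^2\le2p(x-p)+e^2$, it follows that $B\ge U_1$.

Next, the first form and the bounds $h\le z/16$ and $p\le x$ give

$$B\ge x^2-\tfrac1{12}x(x+e)+\tfrac43e^2\ge\tfrac78x^2,$$

where we used $xe\le(x^2+e^2)/2$. As a convex function of $p\in[0,2x/9]$, the value $U_3$ is largest at an endpoint. Hence $U_3\le\max\{\frac23,\frac{212}{243}\}x^2\le\frac78x^2\le B$.

*Case 2: $x<\frac92p$.* The third form, evaluated at $w=p-h$, gives

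$$U(x,w)-xh\ge\tfrac23x^2+xp+6p^2-(2x+12p)h.$$

Here $(2x+12p)h\le21ph\le\frac{21}{16}pz$. Since $\frac{21}{16}+\frac1{48}=\frac43$,

$$B\ge\tfrac23x^2+xp+6p^2-\tfrac43p(x+e)+\tfrac43e^2=U_3+\tfrac13(p-2e)^2. \tag{4.3}$$

For the other two forms, expand

$$3(U_3-U_1)=x(5p-x)+14p^2,\qquad 3(U_3-U_2)=x(8p-x)+11p^2.$$

If $x\ge0$, both expressions are nonnegative and we are done. If $x<0$, then $z>0$ forces $0<-x<e$, so both are at least $11p^2-8pe-e^2$. For $j=1,2$, inequality (4.3) then yields

$$3(B-U_j)\ge11p^2-8pe-e^2+(p-2e)^2=3(2p-e)^2\ge0.\qquad\square$$

For the full system, set

$$V_t=\sum_iU(x_{t,i},y_{t,i}),\qquad G_t=V_t-\|x_t\|_2^2\ge0.$$

**Lemma 4.2** (Lyapunov decrease)**.** *If $\rho\le\frac34r$, then*

$$V_t-V_{t+1}\ge rG_t+\tfrac1{48}\big(\|e_t\|_2^2+\langle z_t,s_t\rangle\big), \tag{4.4}$$

*and every term on the right is nonnegative.*

*Proof.* Omit the index $t$. The coupling bound gives

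$$r^2\|e\|_2^2\le\|A^{-1/2}Jx\|_2^2\le\rho^2\|A^{1/2}x\|_2^2,\qquad \langle x,h\rangle\ge(1-\rho)\|A^{1/2}x\|_2^2.$$

Since $\rho\le\frac34r\le\frac3{16}$, we obtain

$$\langle x,h\rangle\ge\tfrac{13}{16}\cdot\tfrac{16}9\|e\|_2^2=\big(\tfrac43+\tfrac19\big)\|e\|_2^2.$$

By convexity, $U(x_i,\beta y_i)\le U(x_i,y_i)-r\big(U(x_i,y_i)-x_i^2\big)$. Substitute this into (4.2) and sum over $i$. $\square$

### 4.2 A large error forces movement

Let $n=\lceil r^{-1}\log(8/r)\rceil$, so that $\beta^n\le r/8$ and $rn\ge1$.

**Lemma 4.3** (Scalar bound over a block)**.** *Every scalar trajectory of (3.1)–(3.2), from any initial state, satisfies*

$$x_0^2\le y_0^2+16S,\qquad\text{where } S=\sum_{t=0}^{2n-1}\big(e_t^2+z_ts_t\big).$$

*Proof.* Suppose not. By homogeneity, assume $x_0=1$. Then $|y_0|<1$ and $S<1/16$, so $|e_t|<1/4$ for $t<2n$.

We claim that $z_t\ge1/2$ for all $t<2n$. If this holds at all earlier times, then $\sum_{k<t}|s_k|\le2S<1/8$. Thus $x_t>7/8$ and $z_t>1/2$, which proves the claim by induction.

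It follows that $y_{t+1}\ge\beta y_t+r^2/2$ for $t<2n$. For $n\le t\le2n$, therefore,

$$y_t\ge\frac r2+\beta^t\Big(y_0-\frac r2\Big)\ge\frac r2-2\beta^n\ge\frac r4.$$

So the updates at times $n,\dots,2n-1$ are accepted, each with $z_ts_t\ge r/8$. This gives $S\ge rn/8\ge1/8$, a contradiction. $\square$

### 4.3 Convergence at every iteration

Assume $\rho\le\frac34r$. Apply Lemma 4.3 to each coordinate, starting at time $t$, and sum. By (4.4) and $U\ge5y^2$,

$$V_t-G_t=\|x_t\|_2^2\le\tfrac15V_t+768\,(V_t-V_{t+2n}). \tag{4.5}$$

Fix $\tau\ge0$ and let $\Delta=V_\tau-V_{\tau+3n}$. Summing (4.4) shows that some $t\in\{\tau,\dots,\tau+n-1\}$ has $G_t\le\Delta/(rn)\le\Delta$. For this $t$, monotonicity of $V$ and (4.5) give

$$V_{\tau+3n}\le V_t\le\tfrac54\cdot769\,\Delta\le999\,\Delta.$$

Rearranging, $V_{\tau+3n}\le(1-\frac1{1000})V_\tau$.

Zero initial momentum means $V_0=\|x_0\|_2^2$. Iterating over complete blocks and using monotonicity on the remainder, we obtain for every $t\ge0$

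$$\|x_t\|_2\le V_t^{1/2}\le\exp\left[-\frac{\lfloor t/(3n)\rfloor}{2000}\right]\|x_0\|_2\le2\exp\left[-\frac t{6000\,n}\right]\|x_0\|_2.$$

Finally, $n\le4\sqrt\kappa\log(32\sqrt\kappa)+1\le8\sqrt\kappa\log(8\sqrt\kappa)$. This proves Theorem 2.1(i). $\square$

## 5 Proof of divergence

In this section, "small $r$" means every $r$ in some universal interval $(0,r_0)$. We shrink this interval finitely many times.

### 5.1 A growing cycle through zero momentum

Put $q=\beta+r^3$ and prescribe the momenta

$$(Y_0,\dots,Y_{14})=(0,\,15,\,29,\,41,\,51,\,57,\,60,\,60q,\,60q^2,\,60q^3,\,60q^4,\,45,\,30,\,15,\,0).$$

Set $X_0=246$. Let $X_{k+1}=X_k-Y_{k+1}$ for $0\le k\le9$, and $X_{k+1}=X_k$ for $10\le k\le13$. The gradient required at stage $k$ is $W_k=Y_{k+1}-\beta Y_k$.

We call $k=6,7,8,9$ the *coasting* stages; there $W_k=r^3Y_k$. The other ten stages in $\{0,\dots,13\}$ are *driven*. All these quantities are polynomials in $r$, with the following values at $r=0$.

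| $k$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 | 13 | 14 |
|---|---|---|---|---|---|---|---|---|---|---|---|---|---|---|---|
| $X_k$ | 246 | 231 | 202 | 161 | 110 | 53 | −7 | −67 | −127 | −187 | −247 | −247 | −247 | −247 | −247 |
| $Y_k$ | 0 | 15 | 29 | 41 | 51 | 57 | 60 | 60 | 60 | 60 | 60 | 45 | 30 | 15 | 0 |
| $W_k$ | 15 | 14 | 12 | 10 | 6 | 3 | 0 | 0 | 0 | 0 | −15 | −15 | −15 | −15 | |

In particular, at $r=0$,

$$\sum_{\text{coasting}}X_k^2=55636,\qquad \sum_{\text{driven}}X_kW_k=26597. \tag{5.1}$$

**Lemma 5.1** (The scalar cycle)**.** *As $r\downarrow0$, each driven ratio $W_k/X_k$ has a limit in $(0,1/16)$, and $\gamma:=-X_{14}/246\to247/246$. For small $r$ and $0\le k\le13$, the update (3.1) with gradient $W_k$ maps $(X_k,Y_k)$ to $(X_{k+1},Y_{k+1})$.*

*Proof.* The limits can be read from the table. Let $r$ be small. For $k\le9$, both $W_k$ and $Y_{k+1}$ are positive, so the update is accepted. For $10\le k\le13$, we have $W_k<0\le Y_{k+1}$, so it is rejected. $\square$

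Thus $(X_{14},Y_{14})=-\gamma(X_0,Y_0)$, with $\gamma>1$ for small $r$. By homogeneity, the rule

$$(X_{k+14},Y_{k+14},W_{k+14})=-\gamma\,(X_k,Y_k,W_k)$$

extends the cycle to a trajectory of (3.1) for all $k\ge0$.

### 5.2 Fourteen staggered copies

Define positions, momenta, and gradients $\xi_t,\upsilon_t,\omega_t\in\mathbb R^{14}$ by

$$(\xi_{t,j},\upsilon_{t,j},\omega_{t,j})=\gamma^{-j/14}(X_{t+j},Y_{t+j},W_{t+j}),\qquad0\le j\le13.$$

Each coordinate follows (3.1). At time $t$, coordinate $j$ is at stage $k=(t+j)\bmod14$, and

$$(\xi_{t,j},\upsilon_{t,j},\omega_{t,j})=\pm\gamma^{(t-k)/14}(X_k,Y_k,W_k). \tag{5.2}$$

Every stage is occupied by exactly one coordinate. Hence $\|\xi_t\|_2=\gamma^{t/14}\|\xi_0\|_2>0$.

### 5.3 Realizing the gradients by admissible Hessians

**Lemma 5.2** (Periodic Hessians)**.** *For small $r$, there is a $14$-periodic sequence of symmetric matrices $K_t$ such that $K_t\xi_t=\omega_t$ and $K_t/\eta$ satisfies (2.1) with $\rho=\frac32r$.*

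*Proof.* Fix $t$ and omit it from the notation. Let $\mathcal C$ and $\mathcal D$ be the sets of coasting and driven coordinates, and put

$$u=r\upsilon_{\mathcal C}-\xi_{\mathcal C},\qquad R=\langle\xi_{\mathcal D},\omega_{\mathcal D}\rangle>0,\qquad \lambda=1-r^2\frac{\langle u,\xi_{\mathcal C}\rangle}R.$$

Take $K=A+J$, where $A$ is diagonal and $J$ has only two nonzero blocks:

$$A_{jj}=\begin{cases}r^2,&j\in\mathcal C,\\ \lambda\,\omega_j/\xi_j,&j\in\mathcal D,\end{cases}\qquad J_{\mathcal C\mathcal D}=J_{\mathcal D\mathcal C}^\top=\frac{r^2}R\,u\,\omega_{\mathcal D}^\top.$$

Then

$$(K\xi)_{\mathcal C}=r^2(\xi_{\mathcal C}+u)=r^3\upsilon_{\mathcal C}=\omega_{\mathcal C},\qquad (K\xi)_{\mathcal D}=\lambda\omega_{\mathcal D}+(1-\lambda)\omega_{\mathcal D}=\omega_{\mathcal D}.$$

Advancing $t$ by $14$ multiplies $\xi,\upsilon,\omega$ by $-\gamma$, which leaves $K$ unchanged.

By (5.2), the numbers $\lambda$ and $\|u\|_2^2/R$ do not depend on $t$, and each driven ratio $\omega_j/\xi_j$ is one of the ten ratios $W_k/X_k$. As $r\downarrow0$, we have $\lambda\to1$. Lemma 5.1 therefore puts all diagonal entries in $[r^2,1/16]$ for small $r$, uniformly in $t$.

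The coupling block has rank one, and $\sum_{j\in\mathcal D}\omega_j^2/A_{jj}=R/\lambda$. Consequently,

$$\|A^{-1/2}JA^{-1/2}\|_{\rm op}=\frac{r^2}R\cdot\frac{\|u\|_2}r\cdot\sqrt{\frac R\lambda}=r\,\frac{\|u\|_2}{\sqrt{\lambda R}}.$$

The squared weights $\gamma^{-k/7}$ from (5.2) lie in $[\gamma^{-2},1]$, so (5.1) gives

$$\lim_{r\downarrow0}\frac{\|u\|_2^2}{\lambda R}\le\Big(\frac{247}{246}\Big)^2\cdot\frac{55636}{26597}<1.01\cdot2.1<\frac94.$$

The relative coupling is thus below $\frac32r$ for small $r$. $\square$

### 5.4 Starting from zero momentum

We join the vector trajectory at time $7$. Its coordinates are then positive multiples of the states $(X_k,Y_k)$ with $7\le k\le20$.

**Lemma 5.3** (Initialization)**.** *For small $r$ and $7\le k\le20$, the state $(X_k,Y_k)$ can be reached from a nonzero position and zero momentum in exactly $200$ updates with gradients $h_t=a_tx_t$, where $a_t\in[r^2,1/16]$.*

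*Proof.* Let $\ell=\min\{k,14\}$, $c=-X_\ell/7>0$, and $m=194-(k-\ell)\ge188$.

Start at $c(246,0)$ and follow the driven stages $0,\dots,5$. This leads to $c(-7,60)=(X_\ell,60c)$.

Next, keep the position fixed and change the momentum from $60c$ to $Y_\ell$ in $m$ equal increments. Such a step from momentum $y$ requires the gradient $(Y_\ell-60c)/m+ry$, and hence the curvature

$$a=\frac1m\Big(\frac{60}7-\frac{Y_\ell}{|X_\ell|}\Big)+O(r).$$

The table shows that $0\le Y_\ell/|X_\ell|<1$ at $r=0$. Since $m\ge188$, the limit of $a$ lies in $(0,1/16)$. For small $r$, the gradients $aX_\ell$ are therefore negative. The new momenta are nonnegative, so the gate does reject all $m$ updates.

Finally, follow the cycle from $(X_\ell,Y_\ell)$ for $k-\ell\le6$ steps. If there are any such steps, then $\ell=14$, so they are all driven.

The total length is $6+m+(k-\ell)=200$. Each of the finitely many curvatures has a limit in $(0,1/16)$, and so lies in $[r^2,1/16]$ for small $r$. $\square$

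Apply Lemma 5.3 to coordinate $j$ with $k=7+j$, scaling its initial position by $\gamma^{-j/14}$. This gives $x_0\ne0$ and $200$ admissible diagonal Hessians that take $(x_0,0)$ to $(\xi_7,\upsilon_7)$.

From then on, use $H_{200+t}=K_{7+t}/\eta$. By Lemma 5.2 and induction, $(x_{200+t},y_{200+t})=(\xi_{7+t},\upsilon_{7+t})$. Hence

$$\|x_{200+t}\|_2=\gamma^{t/14}\|x_{200}\|_2>0.$$

The Hessian sequence depends only on $\mu$ and $L$. It is $14$-periodic from iteration $200$ on and is admissible whenever $\frac32r\le\rho<1$. Since $r=1/(4\sqrt\kappa)$, all smallness conditions hold once $\kappa$ exceeds a universal constant. This proves Theorem 2.1(ii). $\square$

## 6 Conclusion

Accelerated convergence of cautious momentum rests on two scalar facts: the one-step inequality of Lemma 4.1 and the movement bound of Lemma 4.3. Divergence at the same coupling scale is witnessed by a cycle whose limit has integer entries. The exact threshold remains open: for large $\kappa$, our results leave the range $3/16<\rho\sqrt\kappa<3/8$ undecided.

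## AI use statement

The proofs and text of this paper were produced by an AI model. No step relies on computer calculation.
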